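# Which Restrictions on a Finite Automaton Make Its Inference Tractable?

Claude

*Autonomous unpublished manuscript*

## A Dichotomy for Classes Defined by Finitely Many Laws

### ABSTRACT

We consider the problem of finding a smallest deterministic automaton compatible with given positive and negative examples, when the automaton must obey a fixed finite set of laws. A law is an equation, written with products and the (ω−1)-power, that holds in the transition monoid. The star-free, piecewise testable, commutative and permutation automata are all defined in this way.

We prove that every finite set of laws falls into one of two cases. In the first, over each fixed alphabet, the permitted transition structures with at most $n$ states can be listed in time polynomial in $n$. A smallest compatible automaton, if one exists, is then found in time polynomial in its size and that of the sample. In the second, over some fixed alphabet, there are $2^{\Omega(\sqrt n)}$ such structures and the inference problem is NP-hard.

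The second case occurs exactly when the laws admit a family of automata of one of seven explicit kinds, and this can be decided from the laws. Thus, if P ≠ NP, a finite set of laws permits efficient inference over every fixed alphabet exactly when enumeration already provides it.

# CHAPTER 1. Introductory

## 1.1 Introduction and the Basic Definition

Gold [1978] proved that finding a smallest automaton compatible with a sample is NP-hard. Angluin [1976, Section 2.3] raised the possibility of escaping this result by restricting either the sample or the type of machine. She examined two types, the definite and the finite-language machines, and found both hard. Her Chapter 3 sets the larger goal of characterizing the restrictions that permit efficient inference.

Later work strengthened the negative results. Pitt and Warmuth [1993] and Chalermsook, Laekhanukit and Nanongkai [2014] proved inapproximability, and Dumitru, Yoshinaka and Shinohara [2026] treated prefix-closed samples. Particular algebraic classes have been studied in other learning models: commutative automata by Abe [1991], and expressions and programs over a fixed monoid by Gavaldà, Tesson and Thérien [2006]. We know of no general classification for the problem of Gold and Angluin.

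We give one for restrictions expressed by finitely many laws. This is the customary way of specifying a variety of regular languages; see Eilenberg [1976] and Almeida [1994].

**Definition:** A *frame* over a finite alphabet $\Sigma$ is a finite set of states on which $\Sigma^*$ acts on the right. The maps induced by words form its *transition monoid*. A frame is *rooted* if it has a start state $q_0$ from which every state is reachable. Rooted frames are counted up to isomorphism. A *machine* is a rooted frame with a set of accepting states.

**Definition:** A *sample* consists of disjoint finite sets of positive and negative strings. A machine is *compatible* with it if it accepts the former and rejects the latter.

**Definition:** For $x$ in a finite monoid, the element $x^{j!-1}$ is the same for all large $j$. We write it $\bar x$; the usual notation is $x^{\omega-1}$. Then $x^\omega=x\bar x$ is the idempotent power of $x$, and $\bar x=x^{-1}$ when $x$ is a unit.

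A *term* is built from variables and $1$ by products and bars. A *law* is an equation between terms. Given a finite set $\mathcal E$ of laws, a finite monoid is *lawful* if it satisfies them under every assignment. A frame or machine is lawful if its transition monoid is.

**The Basic Definition:** The *inference problem* for $\mathcal E$ over $\Sigma$ is the following. Given a sample and an integer $n$ in unary, find a smallest lawful compatible machine, or report that none has at most $n$ states.

For example, let $ab$ be positive and $ba$ negative. With no laws, two states suffice. The law $x^\omega=1$ makes every letter a permutation, and three states are needed. Under $xy=yx$ no machine is compatible.

## 1.2 The Classification, with Examples

**Definition:** We use the following frames.

- For a nonempty word $w=w_1\cdots w_m$, the *path* $P(w)$ has states $0,\dots,m$ and a sink. The letter $w_{i+1}$ takes $i$ to $i+1$. All other transitions go to the sink.
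- The *cycle* $C_n$ has states $\mathbb Z_n$ and one letter, which adds $1$.
- The *flip-flop* has two states and two letters, which act as the two constant maps.
- A *wheel* of order $n$ has states $i$ and $t_i$ for $i\in\mathbb Z_n$, and a sink if needed. It has transitions $i\cdot a=i+1$ and $i\cdot b=t_i$. The $t_i$ are its *tips*.
- The *lamplighter* $L_{p,n}$ has states $\mathbb Z_n\times\mathbb Z_p$. The letter $a$ adds $1$ to the first coordinate. The letter $b$ adds $1$ to the second when the first is $0$, and otherwise does nothing. Its monoid is the group $\mathbb Z_p\wr\mathbb Z_n$.

The *Zimin words* are $Z_1=x_1$ and $Z_{n+1}=Z_nx_{n+1}Z_n$.

**Definition:** $\mathcal E$ *admits* a family of frames if all its members are lawful. In the following families $n$ ranges over the positive integers.

1. The paths $P(a^n)$.
2. The paths $P(Z_n)$.
3. The cycles $C_n$ together with the flip-flop.
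4. The wheels in which both letters send the tips to the sink.
5. The wheels in which $a$ fixes each tip and $b$ sends it to the sink.
6. The wheels in which both letters fix each tip.
7. For some one prime $p$, the lamplighters $L_{p,n}$.

**Theorem 1:** Let $\mathcal E$ be a finite set of laws.

**(A)** Suppose $\mathcal E$ admits none of these families. Then, over every fixed alphabet, the lawful rooted frames with at most $n$ states can be listed in time polynomial in $n$. The inference problem is solvable in time polynomial in $n$ and the length of the sample.

**(B)** Suppose $\mathcal E$ admits one of them. Then, over some fixed alphabet, there are $2^{\Omega(\sqrt n)}$ lawful rooted frames with at most $n$ states, and the inference problem is NP-hard. It is NP-hard even to distinguish instances having a lawful compatible machine of at most $n$ states from instances having no compatible machine of that size, lawful or not.

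**(C)** It is decidable from $\mathcal E$ which case holds.

The polynomials in (A) depend on $\mathcal E$ and on the alphabet. Here are some instances.

| Restriction | Case |
|---|---|
| Star-free, piecewise testable, or commutative | B, family 1 |
| $x^2=x^3$ | B, family 2 |
| $x^2=x$ | A |
| Commutative with $x^mx^\omega=x^m$, for fixed $m$ | A |
| Nilpotent groups of class at most $c$, for fixed $c$ | A |
| Metabelian groups | B, family 7 |

Two easy restrictions may have no easy common relaxation. Abelian groups and the monoids satisfying $x^2=x$ are both in case A, but any laws that they share admit family 3.

Chapter 2 proves (A). Chapter 3 proves (B) and (C).

# CHAPTER 2. The Efficiently Inferable Classes

## 2.1 Definitions, Notation, Cited Results

Laws pass to submonoids, homomorphic images and finite products. Hence lawful frames are closed under products, subframes and quotients by congruences. They are also closed under *relabelling*, in which new letters act as chosen words, possibly empty. A lawful monoid acting on itself by right multiplication gives a lawful frame, its *Cayley frame*. Any nonempty set of states closed under all letters may be *collapsed* to one sink.

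An *identity* is an equation between nonempty words, interpreted in semigroups. A word $w$ is an *isoterm* for a set of identities if they imply no identity $w=w'$ with $w'\ne w$. Nonempty factors of isoterms are isoterms. A semigroup $S$ is *nilpotent* if all sufficiently long products equal a zero element. We write $S^1$ for $S$ with a new identity adjoined.

We use three published results from algebra.

**Fact 1** (Sapir [1987]; see also Sapir [2014, Chapter 3]): Suppose $Z_{r+1}$ is an isoterm for a finite set of identities in at most $r$ variables. Then there are a finite alphabet, a letter $a$, and a morphism $\gamma$ taking all letters to words of one length greater than $1$, such that every $\gamma^j(a)$ is an isoterm.

**Fact 2** (Sapir [1987, 1991], using Zelmanov's solution of the restricted Burnside problem): Fix $m,e,d\ge1$ and a nontrivial identity $Z_n=W$. Up to isomorphism, only finitely many finite $d$-generated semigroups satisfy both $x^m=x^{m+e}$ and $Z_n=W$.

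**Fact 3** (Burns and Medvedev [2003], building on Groves [1971]): Suppose a group law fails in $\mathbb Z_p\wr\mathbb Z$ for every prime $p$. Then every finitely generated residually finite group satisfying it has a nilpotent subgroup of finite index.

Fact 3 applies to finite sets of group laws, since these can be multiplied into one law on disjoint variables.

The monoid of $P(w)$ consists of the factors of $w$, including the empty one, and a zero representing all other words. We will use this observation:

(∗) If this monoid violates a bar-free equation $u=v$, then that equation implies $w=w'$ for some word $w'\ne w$.

Indeed, represent a violating assignment by words. One side becomes a factor of $w$ and the other becomes a different word. Replace the first by the second inside $w$.

**Lemma 1:** Suppose the monoid $\{0,1\}$ is lawful. There is a finite set $\mathcal E_0$ of identities, in the variables of $\mathcal E$, such that:

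(a) for finite nilpotent $S$, the monoid $S^1$ is lawful if and only if $S$ satisfies $\mathcal E_0$;

(b) $P(w)$ is lawful if and only if $w$ is an isoterm for $\mathcal E_0$.

**Proof:** In each law, set a subset of the variables to $1$ in all possible ways, and simplify. Since $\{0,1\}$ is lawful, no resulting law has exactly one side equal to $1$.

Keep the laws whose sides are both nonempty words. If one side is a word $u$ and the other contains a bar, use $u=uu$ instead. Discard the remaining laws. In a nilpotent semigroup a term containing a bar has value zero, and $u=uu$ holds exactly when $u$ has value zero. This proves (a).

For (b), apply (a) to the semigroup of nonempty factors of $w$ with zero. If it violates $\mathcal E_0$, then $w$ is not an isoterm, by (∗). If it satisfies $\mathcal E_0$, it satisfies every consequence $w=w'$. Assigning each letter of $w$ to itself, and other variables to zero, gives $w'=w$. □

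For the rest of this chapter, assume that $\mathcal E$ admits none of the seven families, and fix $\Sigma$.

Choose $m$ such that $P(a^m)$ is not lawful. Every lawful monoid then satisfies

$$x^m=x^mx^\omega. \tag{1}$$

Otherwise none of $1,x,\dots,x^m$ would recur among the higher powers of $x$, and collapsing those higher powers would give $P(a^m)$.

## 2.2 When Some Cycle Is Not Lawful

In this case some variable has different exponent sums on the two sides of some law, where bars are read as inverses. Let $e\ge1$ be the absolute difference. The length of every lawful cycle divides $e$. By (1), every lawful monoid satisfies $x^m=x^{m+e}$, and so $\bar x=x^{me+e-1}$.

The lawful monoids are therefore defined by bar-free equations: $x^m=x^{m+e}$, and the laws with their bars replaced by this power. Some $P(Z_n)$ is not lawful. By (∗), all lawful monoids satisfy a nontrivial equation $Z_n=W$. They then satisfy the nontrivial identity $Z_{n+1}=Z_nx_{n+1}W$.

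By Fact 2 there are only finitely many lawful monoids generated by $\Sigma$, and hence finitely many lawful rooted frames. They form a fixed list.

From now on we assume that all cycles are lawful. In particular, the flip-flop is not lawful.

## 2.3 Two Equations

The first lemma is an excluded-divisor argument of a kind familiar in finite semigroup theory.

**Lemma 2:** In a lawful monoid, $eye=ey$ for every idempotent $e$ and every $y$.

**Proof:** Suppose not, and put $z=ey$. Then $ez=z$ and $ze\ne z$. The set

$$I=\{z^j:j\ge2\}\cup\{z^je:j\ge1\}$$

is closed under right multiplication by $e$ and $z$.

Suppose $z\notin I$. Then $e\notin I$ and $e\ne z$. Let $a,b$ act as $e,z$ on $\{e,z\}\cup I$. Take the product with $C_n$, on which $b$ acts trivially, and collapse $I\times\mathbb Z_n$. This is the wheel of order $n$ in family 4. Since $n$ is arbitrary, we have a contradiction.

Suppose $z\in I$. Since $ze\ne z$, we have $z=z^j$ for some $j\ge2$. Put $f=z^\omega$ and $g=fe$. Then $zf=z$ and $ef=f$. Also $f\ne g$, for otherwise $ze=zfe=zf=z$. Finally,

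$$ff=gf=f,\qquad fg=gg=g.$$

Thus the flip-flop is lawful, again a contradiction. □

**Lemma 3:** There are an integer $k\ge1$ and a term $\tau$ such that

$$x^ky=y\,\tau(x,y)$$

whenever $x$ is a unit and $y$ is any element of a lawful monoid.

**Proof:** Consider a term in $a,b$, evaluated with $a$ a unit. Read bars over subterms without $b$ as inverses, and other bars as large positive powers. There are three kinds of term.

(i) If $b$ is absent, the value is $a^i$.

(ii) If $b$ occurs once and under no bar, the value is $a^iba^j$.

(iii) Otherwise the value is $a^ibw$, where $w$ is a product of $a^{\pm1}$ and $b$ that contains $b$.

The integers $i,j$ depend only on the term, although $w$ may depend on the monoid.

In the wheels of families 5 and 6 the letter $a$ is a unit. Each of these families contains a wheel that violates a law. Substituting words in $a,b$ for the variables gives an equation $s(a,b)=t(a,b)$ that holds in all lawful monoids, but whose sides act differently on that wheel.

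The sides cannot both be of kind (i), since all cycles are lawful. If exactly one is, setting $a=1$ shows that every element of a lawful monoid is a unit. Then $k=1$ and $\tau=\bar yxy$ suffice. We may therefore assume that kind (i) occurs in neither of the two equations.

In family 5, terms of kind (iii) act as zero, and $a^iba^j$ acts as $a^ib$. If both sides are of kind (ii), the equation is $a^iba^j=a^{i'}ba^{j'}$ with, say, $i>i'$. Take $k=i-i'$ and $\tau=x^{j'-j}$, writing negative powers with bars. Otherwise one side is of kind (ii) and one of kind (iii). Setting $a=1$ shows that every $y$ equals a higher power of itself, so $y=y^\omega y$.

In this remaining case use the equation from family 6. There $a^ibw$ acts as $a^ib$ for every $w$, so the two sides have different leading exponents $i>i'$. Put $k=i-i'$, and substitute $a=x$ and $b=e=y^\omega$. By Lemma 2, all occurrences of $e$ after the first can be deleted from each side. Hence $x^ke=ex^l$ for some $l$, and consequently $x^ke=ex^ke$. Therefore

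$$x^ky=x^key=ex^key=y\,(\bar yx^ky).\qquad\square$$

## 2.4 The Components of a Lawful Frame

**Definition:** A *component* is a maximal set $D$ of mutually reachable states. Let $\Sigma_D$ be the set of letters taking some state of $D$ into $D$.

A letter of $\Sigma_D$ occurs in a word $x$ that fixes some $q\in D$. In a lawful frame, Lemma 2 gives $qyx^\omega=qy$ for every word $y$. So $x$, and hence each of its letters, permutes the finite set $D\Sigma^*$. A permutation takes every state to a state of the same component. We conclude:

- $\Sigma_D\subseteq\Sigma_{D'}$ whenever $D'$ is reachable from $D$;
- $\Sigma_D$ induces a lawful transitive permutation group $G_D$ on $D$.

Applying Lemma 3 to the subframe $D\Sigma^*$ gives

$$q\,x^kb=qb\,\tau(x,b)\qquad(q\in D,\ x\in\Sigma_D^*,\ b\in\Sigma). \tag{2}$$

Homomorphisms preserve bars, so $\tau$ may be evaluated in any subframe containing $qb$.

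The states $qx^kb$ and $qb$ lie in the same component. Indeed $qx^{kj}b=qb\,\tau(x,b)^j$ for every $j$, and some positive power of $x$ is the identity on $D$.

Let $\Gamma$ be the free group on $\Sigma$ modulo the intersection of the kernels of all its homomorphisms to lawful finite groups. Every $G_D$ is a quotient of $\Gamma$, with the letters outside $\Sigma_D$ sent to $1$.

The group $\Gamma$ is residually finite and satisfies $\mathcal E$, read as group laws. These laws fail in each $\mathbb Z_p\wr\mathbb Z$, because they fail in one of its quotients $\mathbb Z_p\wr\mathbb Z_n$. By Fact 3, $\Gamma$ has a normal nilpotent subgroup $N$ of finite index, say of class at most $c$. Such a group $\Gamma$ is finitely presented, and there is a constant $\rho$ such that all its subgroups can be generated by $\rho$ elements (Segal [1983]).

The next lemma is an effective form of the known polynomial subgroup growth of these groups; see Lubotzky and Segal [2003]. For a group $H$, let $H^t$ denote the subgroup generated by all $t$-th powers.

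**Lemma 4:** In time polynomial in $t$ one can construct the multiplication table of a finite quotient $\Gamma_t$ of $\Gamma$, such that:

(a) every quotient of $\Gamma$ of exponent dividing $t$ is a quotient of $\Gamma_t$;

(b) every transitive action of $\Gamma$ on at most $n$ points is, for some $t\le n$, its action on the cosets of a $\rho$-generated subgroup of $\Gamma_t$.

**Proof:** Put $N_0=N$, $N_{i+1}=N_i^t[N_i,N_i]$, and $\Gamma_t=\Gamma/N_c$. Each $N_i$ is normal in $\Gamma$, and $|N_i/N_{i+1}|\le t^\rho$.

From the table of $\Gamma/N_i$, the Reidemeister–Schreier procedure gives a presentation of $N_i$. Linear algebra modulo $t$ then gives $N_i/N_{i+1}$ with the images of the Schreier generators, and hence the table of $\Gamma/N_{i+1}$. Each of these $c$ stages takes polynomial time.

The image of $N_i$ in $N/N^t$ lies in the $i$-th derived subgroup. Thus $N_c\le N^t$, which proves (a).

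For (b), let $H$ be a point stabilizer and put $t=|N:H\cap N|\le n$. Subgroups of nilpotent groups are subnormal, so $H\cap N$ contains all $t$-th powers in $N$. Hence $N_c\le H$. □

Put $\kappa=|\Gamma_k|$. By (a), the normal subgroup $G_D^k$ has index at most $\kappa$ in $G_D$. It therefore has at most $\kappa$ orbits on $D$.

**Lemma 5:** There is a constant $B$ such that every lawful rooted frame over $\Sigma$ has at most $B$ components.

**Proof:** By the remark following (2), each letter takes an orbit of $G_D^k$ into a single component. So transitions from $D$ enter at most $\kappa|\Sigma|$ components. It remains to bound the length of a path in the acyclic graph of components.

Every coset of $G_D^k$ is represented by a word of length less than $\kappa$. Thus any immediate successor of $D$ can be entered, from any state of $D$, by a word

$$gb,\qquad g\in\Sigma_D^*,\quad |g|<\kappa,\quad b\notin\Sigma_D. \tag{3}$$

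Along a path the sets $\Sigma_D$ change at most $|\Sigma|$ times. Consider a stretch $D_0,\dots,D_\ell$, with $\ell\ge1$, on which they all equal $\Pi$.

Relabel the subframe $D_0\Sigma^*$, taking the boundedly many words (3) as letters. Collapse all components $D$ with $\Sigma_D\ne\Pi$. Their union is closed, and is nonempty because it contains every terminal component. Each new letter takes every non-sink state to a strictly later component. The new letters therefore generate a nilpotent semigroup $S$ with $S^1$ lawful. Some product of $\ell$ of them is nonzero. Its prefixes have distinct values, so $\ell\le|S|$.

Since $S^1$ contains $\{0,1\}$, Lemma 1 applies. Family 2 is not admitted, so $\mathcal E_0$ implies a fixed nontrivial identity $Z_n=W$, which $S$ satisfies. By (1), $S$ also satisfies $x^m=x^{m+1}$. Fact 2 now bounds $|S|$, and hence $\ell$, independently of the frame. □

## 2.5 The Algorithm

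**Algorithm:** Start with a list containing the empty frame. Repeat the following $B$ times, retaining earlier entries and discarding frames with more than $n$ states.

1. Choose a listed frame $A'$ and a set $\Pi\subseteq\Sigma$.
2. From Lemma 4(b), choose a transitive action on a new set $D$ in which letters outside $\Pi$ act trivially. Let $G$ be the induced group. Use this action for the transitions on letters of $\Pi$.
3. For each $b\notin\Pi$ and one representative $q$ of each orbit of $G^k$, choose $qb\in A'$.
4. Extend these transitions to all of $D$ by (2), evaluating $\tau$ in $A'$. Here $x$ ranges over one shortest word for each element of $G$. If a transition receives several values, keep the first.
5. Add the resulting frame on $D\cup A'$ to the list, for every combination of choices.

Finally, try every start state, and keep the frames that are rooted and lawful.

**Correctness:** Removing a source component from a lawful frame leaves a lawful subframe. By Section 2.4, one choice in steps 1–3 restores that component with its correct transitions. By induction and Lemma 5, every lawful rooted frame with at most $n$ states is produced.

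**Analysis:** Step 2 has polynomially many choices, each with $|G|$ polynomial in $n$. Step 3 has at most $n^{\kappa|\Sigma|}$ choices. Bars are easy to evaluate: $q\bar x$ is the unique state $q'$ on a cycle of $x$ with $q'x^{n+1}=qx^n$. There are only $B$ rounds, so the candidates are produced in polynomial time.

To test lawfulness, we bound the monoid $M$ of a lawful rooted frame with at most $n$ states. Put $T=\prod_D|G_D|$, which is polynomial in $n$. Every state on a cycle of a word $x$ is fixed by $x^T$, so $M$ satisfies $x^\omega x^T=x^\omega$. The Cayley frame of $M$ is lawful and rooted, and its component groups have exponent dividing $T$. Lemmas 4(a) and 5 give

$$|M|\le B\,|\Gamma_T|,$$

which is bounded by a fixed polynomial in $n$. We generate the monoid of each candidate, reject it if it exceeds that polynomial, and otherwise test the laws on all assignments.

This lists the lawful rooted frames, as did Section 2.2 in its case. A rooted frame carries a compatible machine exactly when no positive string and negative string lead to the same state. Choosing a smallest such frame proves Theorem 1(A). □

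**Discussion.** Labelling the states of each listed frame by majority vote also finds, in polynomial time, a lawful machine of at most $n$ states with the fewest errors on the sample.

# CHAPTER 3. The Classes Which Are Hard to Infer

We reduce from graph colouring with a fixed number of colours, at least three, which is NP-complete (Garey and Johnson [1979]). The use of colouring for state minimization goes back to Pfleeger [1973]. Here the machine built from a colouring must obey the laws, while the converse must hold for arbitrary machines.

## 3.1 From Congruences to Samples

**Definition:** A *tight instance* consists of a lawful rooted frame $A$, a graph of *conflicts* on its states, and positive weights on its states. The total weight is an integer $K$, and every conflict-free set has weight at most $1$. The instance is *solvable* if $A$ has a congruence with at most $K$ classes, all conflict-free.

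**Definition:** $\mathcal E$ *has clocks* if all cycles are lawful, or if, over some fixed alphabet, one can compute in time polynomial in $m$ a word $w$ of length $m$ with $P(w)$ lawful.

**Lemma 6:** Suppose $\mathcal E$ has clocks. From a tight instance one can compute in polynomial time a sample and a bound $n$, using a fixed number of additional letters, such that:

(a) if the instance is solvable, some lawful compatible machine has at most $n$ states;

(b) if any compatible machine has at most $n$ states, the instance is solvable.

**Proof:** List the conflicts as $\{p_j,p'_j\}$ for $1\le j\le T$. Put

$$h=K(T+2),\qquad m=h+T+1,\qquad n=K(m+2).$$

On new letters, take as clock either $C_{m+1}$ with $w=c^m$, or a lawful $P(w)$ with $|w|=m$. Write $w(y,z]=w_{y+1}\cdots w_z$.

For each state $q$ of $A$, choose a shortest word $u_q$ leading to it. Let $U$ consist of these words and their extensions by one letter of $A$. For $u\in U$ and $0\le y\le h$, put $s(y,u)=w(0,y]\,u$. The sample is as follows.

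1. $s(y,u)\,w(y,m]$ is positive.
2. $s(y',u)\,w(y,m]$ is negative whenever $y<y'\le h$.
3. $s(y,u)\,w(y,h+j]$ is positive if $q_0u=p_j$, and negative if $q_0u=p'_j$.

Given a congruence with conflict-free classes, take the product of its quotient with the clock, each ignoring the other's letters. Accept all states $([q],m)$ and the states $([p_j],h+j)$. This lawful machine agrees with items 1 and 3. A string in item 2 leaves the clock in the sink or in a state below $h$, and is rejected.

Applied to the trivial congruence, this shows that no string has received both labels. Applied to a solution, it proves (a).

Now take any compatible machine with at most $n$ states. Let $H_y$ be the set of states reached by the strings $s(y,u)$, for $u\in U$. By items 1 and 2, the sets $H_0,\dots,H_h$ are disjoint. Since $(h+1)(K+1)>n$, some $H_y$ has at most $K$ elements. For $z\in H_y$, define a set of states of $A$ by

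$$Q_z=\{q_0u:\ u\in U\text{ and }s(y,u)\text{ leads to }z\}.$$

These sets cover $A$, and are conflict-free by item 3. There are at most $K$ of them, each of weight at most $1$, and their union has weight $K$. Hence they are disjoint.

Suppose $q,q'\in Q_z$. By disjointness, $s(y,u_q)$ and $s(y,u_{q'})$ both lead to $z$. For every letter $a$ of $A$, the strings $s(y,u_qa)$ and $s(y,u_{q'}a)$ then lead to a common state. So $qa$ and $q'a$ lie in one set of the partition. The partition is therefore a congruence, which proves (b). □

## 3.2 Paths and Wheels

**Definition:** A *fan* is a rooted frame with distinguished states, called tips, such that each letter either fixes every tip or sends all tips to one state.

Every partition of the tips, with all other states left single, is a congruence.

**Claim:** If $\mathcal E$ admits family 1, 2, 4, 5 or 6, then it has clocks. Moreover, lawful fans with $j\ge2$ tips and $O(j^2)$ states can be constructed over a fixed alphabet in time polynomial in $j$.

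**Proof:** A wheel is a fan, and its rim under the letter $a$ is a cycle. This settles families 4–6.

For family 1 the words $a^m$ give clocks. For family 2 the monoid $\{0,1\}$ is lawful, and Lemma 1 and Fact 1 show that the prefixes of the words $\gamma^i(a)$ give clocks.

In these two cases take a lawful $P(w)$ with $|w|=j-1$. Form the product of two copies on disjoint alphabets. Keep the states $(i,i')$ with $i+i'\le j-1$, and collapse the rest. The $j$ states with $i+i'=j-1$ are sent to the sink by every letter, and serve as tips. □

Given a graph on $v$ vertices, take a fan with tips $(x,\alpha)$, where $x$ is a vertex and $\alpha\in\mathbb Z_3$. Impose these conflicts:

- $(x,\alpha)$ conflicts with $(x,\beta)$ when $\alpha\ne\beta$;
- $(x,\alpha)$ conflicts with $(y,\alpha)$ when $xy$ is an edge;
- every non-tip conflicts with every other state.

Give tips weight $1/v$ and other states weight $1$. This is a tight instance, with $K$ equal to the number of non-tips plus $3$.

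A proper colouring $\chi$ with values in $\mathbb Z_3$ gives a solution: group the tips by $\chi(x)+\alpha$. Conversely, a solution divides the tips $(x,0)$ among at most three conflict-free classes, and so colours the graph. Lemma 6 completes the reduction.

Distinct congruences of a rooted frame have non-isomorphic rooted quotients. Our fan has $O(j^2)$ states and at least $2^{j-1}$ congruences, which gives the count in (B).

## 3.3 Cycles with a Flip-Flop

Suppose $\mathcal E$ admits family 3. Call a frame a *register* if each letter acts as the identity or as a constant map. A register embeds in a product of relabelled flip-flops, so it is lawful.

Given a graph on $\mathbb Z_v$, let $R=\{1^+,2^+,3^+,1^-,2^-,3^-\}$. Our frame has states

$$(i,j,X,Y)\in\mathbb Z_v^2\times(R\cup\{0\})^2$$

and root $(0,0,0,0)$. The letter $a$ increments $i$ and resets $X$ to $0$. The letter $a'$ increments $j$ and resets $Y$ to $0$. For $\delta\in R$, the letter $x_\delta$ sets $X$ to $\delta$, and $y_\delta$ sets $Y$ to $\delta$. This is a product of two cycles and two registers, so it is lawful.

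Say that two distinct register values *clash* if one is $0$ or if they have the same sign. Two states conflict if their pairs $(i,j)$ differ, or their $X$-values clash, or their $Y$-values clash. In addition, $(i,j,1^+,1^+)$ conflicts with $(i,j,\alpha^-,\beta^-)$ when

- $i=j$ and $\alpha\ne\beta$; or
- $ij$ is an edge and $\alpha=\beta$.

Give a state weight $2^{-s}$, where $s$ is the number of its nonzero registers. In a conflict-free set each register is either always $0$, or takes at most two values, both nonzero. The instance is therefore tight, with $K=16v^2$.

**Claim:** It is solvable if and only if the graph is 3-colourable.

**Proof:** (⇐) Let $\chi$ be a proper colouring with values $1,2,3$. For each vertex $i$, choose a partition $\pi_i$ of the register values into $\{0\}$ and three pairs of opposite signs, one of them $\{1^+,\chi(i)^-\}$. Over $(i,j)$, identify states according to $\pi_i\times\pi_j$.

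This is a congruence, because changing $i$ resets $X$ and changing $j$ resets $Y$. It has $16v^2$ classes. An additional conflict could fall within a class only if $\alpha=\chi(i)$ and $\beta=\chi(j)$, and neither listed condition holds for these values.

(⇒) Every class of a solution has weight exactly $1$. So there are $\alpha_i$ and $\beta_j$ with

$$(i,0,1^+,0)\sim(i,0,\alpha_i^-,0),\qquad (0,j,0,1^+)\sim(0,j,0,\beta_j^-).$$

Apply $(a')^jy_{1^+}$ to the first pair and $a^ix_{\alpha_i^-}$ to the second. We obtain

$$(i,j,1^+,1^+)\sim(i,j,\alpha_i^-,1^+)\sim(i,j,\alpha_i^-,\beta_j^-).$$

The additional conflicts force $\alpha_i=\beta_i$ for all $i$, and $\alpha_i\ne\beta_j$ on edges. So $i\mapsto\alpha_i$ is a proper colouring. □

Lemma 6 again completes the reduction. Every map $\chi$, proper or not, gives a different congruence. Thus a frame with $49v^2$ states has at least $3^v$ quotients, which gives the count in (B).

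## 3.4 Lamplighters

Suppose $\mathcal E$ admits family 7 for the prime $p$. We reduce directly from colouring with the $p^2$ elements of $E=\mathbb Z_p^2$. Let the graph have vertex set $\mathbb Z_v$, with $v\ge3$.

For any map $\chi:\mathbb Z_v\to E$, define a machine $A_\chi$ on $\mathbb Z_v\times E$, rooted at $(0,0)$. The letter $a$ increments the first coordinate. Letters $g_1,g_2$ add the two basis vectors to the second. At $(i,x)$, the letter $b$ adds $\chi(i)$ to $x$, and $b'$ subtracts it. The accepting set is

$$F=\{(0,0)\}\cup(\{1\}\times E).$$

The monoid of $A_\chi$ embeds in $(\mathbb Z_p\wr\mathbb Z_v)^2$, so it is lawful. Different maps $\chi$ give non-isomorphic rooted frames, which proves the count in (B).

For $s=(i,(x_1,x_2))$ put $u_s=a^ig_1^{x_1}g_2^{x_2}$, using least nonnegative residues. Put $r_i=a^iba^{v-i}$. The sample, which does not depend on $\chi$, is as follows.

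1. $u_su_t$ is positive if $s+t\in F$, and negative otherwise.
2. $r_ia$ is positive, and $r_ia^l$ is negative for $2\le l<v$.
3. $r_ia^jb'a^{v-j}$ is positive if $i=j$, and negative if $ij$ is an edge.

If $\chi$ is a proper colouring, then $A_\chi$ is compatible and has $vp^2$ states.

Conversely, take any compatible machine with at most $vp^2$ states. No nonzero translation preserves $F$. By item 1, the words $u_s$ therefore reach distinct states, and these are all the states.

So $r_i$ reaches the same state as some $u_{(j,x)}$. By items 1 and 2, $(j+1,x)\in F$, while $(j+l,x)\notin F$ for $2\le l<v$. The second condition forces $j\in\{0,1\}$, and the first excludes $j=1$. Hence $j=0$, and we set $\chi(i)=x$.

If adjacent vertices $i,i'$ had the same colour, then $r_i$ and $r_{i'}$ would reach the same state, contrary to item 3. So $\chi$ is proper. This completes the proof of Theorem 1(B). □

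**Discussion.** Except for family 2, these reductions use only the closure properties of Section 2.1. They apply to every variety of regular languages whose frames include the family in question, whether or not finitely many laws define it. For family 1, three letters suffice.

In the last reduction we may take $p=2$ and pad the graph until $v$ is a power of $2$. The monoid of $A_\chi$ is then a 2-group. So inference is NP-hard for nilpotent groups of unbounded class, although each fixed class falls under (A).

## 3.5 Deciding Which Case Holds

We prove Theorem 1(C) by giving a test for each family.

*Family 1.* By Lemma 1, it is admitted exactly when $\{0,1\}$ is lawful and each variable occurs equally often on the two sides of each identity in $\mathcal E_0$.

*Family 2.* Test $P(Z_{r+1})$, where $r$ is the number of variables in $\mathcal E$. If it is not lawful, the family is not admitted. If it is lawful, Fact 1 and Section 3.2 give superpolynomially many lawful rooted frames. This excludes (A), so (B) holds.

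*Family 3.* Compare the exponent sums in each law, and test the flip-flop.

*Families 4–6.* An element of a wheel's monoid has the form $a^i$, $a^ib$, or, if there is a sink, zero. In family 4 the identity is a further form. Assign a form to each variable in all possible ways, leaving the exponents as unknowns. Each side of a law evaluates to one of these forms, with exponent an integer linear expression in the unknowns. The law holds for all orders $n$ exactly when the forms and the linear expressions always agree.

*Family 7.* Write each law as a group word $w=1$, and check that its exponent sums vanish. Represent $\mathbb Z_p\wr\mathbb Z$ by pairs $(f,t^n)$ with $f\in\mathbb Z_p[t^{\pm1}]$. At the arguments $(f_j,t^{n_j})$, the first coordinate of $w$ is

$$\sum_j D_j(t^{n_1},\dots,t^{n_r})\,f_j,$$

for computable integer Laurent polynomials $D_j$, the abelianized Fox derivatives. This vanishes for all arguments exactly when $p$ divides every coefficient of every $D_j$. A law holds in $\mathbb Z_p\wr\mathbb Z$ exactly when it holds in all the quotients $\mathbb Z_p\wr\mathbb Z_n$, since these separate its elements. So a suitable prime exists exactly when the coefficients arising from all the laws have greatest common divisor different from $1$. □

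# CHAPTER 4. Summary

We have classified the restrictions on a deterministic automaton that can be expressed by finitely many laws of its transition monoid. If the laws admit one of seven kinds of family, exact inference is NP-hard over some fixed alphabet. Otherwise, over each fixed alphabet, either there are finitely many lawful machines, or each is assembled from a bounded number of actions of one virtually nilpotent group. In both situations enumeration is efficient.

Three questions lie outside the theorem. It does not determine the least alphabet at which a hard class becomes hard. It does not classify approximate minimization. Finally, our variables may stand for the empty word. Classes such as the definite machines need laws restricted to nonempty words, and we have not proved a dichotomy for those.
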